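# RECURSIVE KERNEL DENSITY ESTIMATORS UNDER LOGARITHMIC ABSOLUTE REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat f_n$ be the recursive kernel estimator of the marginal density of a strictly stationary sequence in $R^d$, with regular bandwidths $b_n\downarrow0$ such that $nb_n^d\to\infty$. Suppose that the bivariate densities differ from the product of the marginals by a bounded amount, that the variances of block sums grow at most linearly, and that $\hat f_n(x)$ has the same asymptotic variance as for independent data. We prove asymptotic normality at a continuity point $x$ when the absolute regularity coefficient is $O((\log n)^{-a})$ with $a>1/2$, or the strong mixing coefficient is $O((\log n)^{-a})$ with $a>1$. Mixing is needed only between finite blocks. It follows that the central limit theorem of Tran (1990), for block coefficients bounded by $C(k+m)^\theta l^{-\nu}$ with $\nu>2$, holds for all such bandwidths as soon as $\nu>\theta$. Pairwise independent examples show that normality can fail at each of the boundaries $a=1/2$, $a=1$ and $\nu=\theta$.

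*Key words and phrases:* Asymptotic normality, absolute regularity, strong mixing, density estimation, recursive estimator, pairwise independence.

## 1. Introduction

Consider a strictly stationary sequence $X_t$, $t\in Z$, of $R^d$-valued random variables with marginal density $f$. Given a kernel $K$ and bandwidths $b_n$, the recursive estimator of Wolverton and Wagner (1969) and Yamato (1971) is

$$\hat f_n(x)=n^{-1}\sum_{j=1}^n b_j^{-d}K((x-X_j)/b_j).\tag{1.1}$$

We ask how little mixing is needed for

$$T_n=(nb_n^d)^{1/2}(\hat f_n(x)-E\hat f_n(x))$$

to have the same limit law $N(0,\sigma^2)$ as for independent observations.

DEFINITION 1.1. Let $U=(X_1,\dots,X_k)$ and $V=(X_{k+l+1},\dots,X_{k+l+m})$. Write $\hat\beta(k,l,m)$ for the total variation distance between the law of $(U,V)$ and the product of the laws of $U$ and $V$. Write $\hat\alpha(k,l,m)$ for the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(U)$ and $B\in\sigma(V)$. Their suprema over $k$ and $m$ are the absolute regularity coefficient $\beta(l+1)$ and the strong mixing coefficient $\alpha(l+1)$.

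DEFINITION 1.2. Following Tran (1990), a process with joint densities of all orders is called absolutely regular in the locally transitive sense (ARLT), with exponents $\theta\ge0$ and $\nu>0$, if

$$\hat\beta(k,l,m)\le C(k+m)^\theta l^{-\nu}\qquad(k,l,m\ge1).\tag{1.2}$$

Extending work of Masry (1986), Tran (1990, Theorem 2.1) proved asymptotic normality for ARLT processes with $\nu>2$ and a uniform bound on the bivariate densities. His three additional bandwidth conditions force $\nu>2\theta+1$ and $nb_n^{d(1+2/\nu)}\to\infty$.

For the nonrecursive estimator, Bosq *et al.* (1999) worked under $\sum k\alpha(k)<\infty$; see also Liebscher (1999) and Dedecker and Merlevède (2002). El Machkouri (2011) required only $nb_n^d\to\infty$ of the bandwidth, under the same summability condition on a one-point version of $\alpha$. El Machkouri and Reding (2021) treated recursive estimators for mixing random fields. Logarithmic rates are known for the maximal correlation coefficient (Bradley (1983), Zhao and Lin (2013)), which is not controlled by $\alpha$ or $\beta$. Castellana and Leadbetter (1986) controlled the variance through an index built from the bivariate densities. Longla *et al.* (2015) obtained normality from conditions on pairs of observations when $X_t$ is a reversible Markov chain.

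In the results for $\alpha$ and $\beta$, a polynomial rate is used both to identify the variance and to prove normality. The first task involves only pairs of observations. We show that the second needs only a logarithmic rate, and we find its exact exponent. Under the second order conditions described in the abstract, normality follows from

$$\beta(n)=O((\log n)^{-a}),\ a>1/2,\qquad\text{or}\qquad\alpha(n)=O((\log n)^{-a}),\ a>1.$$

The same argument replaces Tran's bandwidth conditions by $\nu>\theta$ and $nb_n^d\to\infty$. There is no such principle for ordinary partial sums. Herrndorf (1983) gave uncorrelated counterexamples with arbitrarily fast strong mixing, and Bradley (1989) gave a bounded, pairwise independent, absolutely regular one.

The proof follows a truncated variance of block sums through dyadic block lengths. Dyadic comparison of ordinary variances is classical for maximal correlation (Ibragimov (1975)). Here the induction starts just below the length $b_n^{-d}$, where a block rarely contains two relevant observations. Applying a mixing inequality at each scale leads to the exponent 1. The exponent 1/2 comes from applying absolute regularity once, to a statistic that collects many scales.

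Section 2 contains the limit theorem and Section 3 the counterexamples. Throughout, $C$ and $c$ are positive constants that do not depend on $n$, $[s]$ is the integer part of $s$, and $s^-=\max(-s,0)$. We use three standard facts (see Bradley (2007)):

- The coefficients $\alpha$ and $\beta$ are subadditive over independent pairs of $\sigma$-fields.
- $|\mathrm{cov}(U,V)|\le16\alpha\|U\|_\infty\|V\|_\infty$ for complex $U,V$, where $\alpha$ is the coefficient between them.
- The coefficient $\beta$ between $U$ and $V$ is the expected total variation distance between the conditional law of $V$ given $U$ and the law of $V$.

## 2. Asymptotic normality of $\hat f_n$

Put $v=b_n^d$ and $Y_i=(b_n/b_i)^dK((x-X_i)/b_i)$ for $1\le i\le n$. Then $T_n=(nv)^{-1/2}\sum_i(Y_i-EY_i)$.

ASSUMPTION 1. The kernel $K$ is bounded, has an integrable radial majorant, and $\int K=1$. The density $f$ is continuous at $x$.

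ASSUMPTION 2. $b_n\downarrow0$, $nb_n^d\to\infty$, and $n^{-1}\sum_{j\le n}(b_n/b_j)^d\to\hat\theta_d$.

ASSUMPTION 3. (i) The pair $(X_1,X_{1+k})$ has a density $f(y,z,k)$, and $M_k=\sup_{y,z}|f(y,z,k)-f(y)f(z)|$ is bounded in $k\ge1$.

(ii) $\mathrm{var}(\sum_{i\in I}Y_i)\le C|I|v$ for all $n$ and all intervals $I\subset\{1,\dots,n\}$.

ASSUMPTION 4. For some $0<\kappa<1$, one of the following holds:

(a) $\hat\beta(n,[n^\kappa],n)=O((\log n)^{-a})$ with $a>1/2$;

(b) $\hat\alpha(n,[n^\kappa],n)=O((\log n)^{-a})$ with $a>1$.

These assumptions are in force in the three lemmas below. Let $\sigma^2=\hat\theta_df(x)\int K^2$. Bochner's lemma, the Toeplitz lemma and Assumption 3(i) give, for $i\ne k$,

$$|Y_i|\le C,\quad E|Y_i|\le Cv,\quad E|Y_iY_k|\le Cv^2,\quad (nv)^{-1}\sum_{i=1}^n\mathrm{var}\,Y_i\to\sigma^2.\tag{2.1}$$

Fix $0<\varepsilon\le1/8$ such that $a\ge1/2+4\varepsilon$ in case (a), and $a\ge1+4\varepsilon$ in case (b). Fix an integer $r\ge2/\varepsilon$ and put $z_0=(2/r)^{1/(r-2)}<1$. Define

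$$H(z)=z^2-|z|^r\quad(|z|\le z_0),\qquad H(z)=z_0^2-z_0^r\quad(|z|>z_0).$$

Then $H'$ is bounded and Lipschitz, and $H(z)/z^2$ is strictly decreasing for $z>0$. For $L\ge1$ set

$$H_L(z)=L^2H(z/L),\qquad\Psi_L(y,z)=H_L((y+z)/\sqrt2)-\tfrac12H_L(y)-\tfrac12H_L(z).$$

We have $0\le H_L(z)\le\min(z^2,L^2)$ and $|\Psi_L|\le L^2$. Also $H_L$ is nondecreasing in $L$, and the Lipschitz constants of $H_L$ and $H_L'$ are at most $CL$ and $C$, respectively.

LEMMA 2.1. *Let $u(z)=\max(-1,\min(z/L,1))$. For probability measures $\mu,\mu'$ on $R$, with $\mu(u)=\int u\,d\mu$,*

$$\iint\Psi_L\,d\mu\,d\mu'\ge-L^2\left\{|\mu(u)\mu'(u)|+C\big(\mu(|u|)\mu'(|u|)\big)^{r/2}\right\}.$$

PROOF. By scaling we may take $L=1$. Put $\Phi(y,z)=\Psi_1(y,z)-u(y)u(z)$. We first show that

$$\Phi(y,z)\ge c(|u(y)|^r+|u(z)|^r)-C|u(y)u(z)|^{r/2}.\tag{2.2}$$

Assume $|z|\le|y|$. We claim that $\Phi\ge-C|u(y)|^r$ always, and that for some small $\eta>0$ we have $\Phi\ge2c|u(y)|^r$ whenever $|u(z)|\le\eta|u(y)|$.

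If $|y|\le z_0/2$, then

$$\Phi=\tfrac12|y|^r+\tfrac12|z|^r-2^{-r/2}|y+z|^r,$$

and both claims follow from $2^{-r/2}\le1/4$. If $|y|>z_0/2$, the first claim holds because $\Phi$ is bounded. For the second, note that $\Phi(y,0)=H(y/\sqrt2)-H(y)/2$ is positive, continuous and constant for large $|y|$. It is therefore bounded away from zero on this range, while $|\Phi(y,z)-\Phi(y,0)|\le C|z|\le C\eta$.

When $|u(z)|>\eta|u(y)|$ we have $|u(y)|^r\le\eta^{-r/2}|u(y)u(z)|^{r/2}$. Thus the two claims give (2.2).

Now let $w=\mu(|u|^r)+\mu'(|u|^r)$, $b=\mu(|u|)\mu'(|u|)$ and $\vartheta=(r-2)/(2r-2)$. By Hölder's inequality,

$$\mu(|u|^{r/2})\mu'(|u|^{r/2})\le w^{2\vartheta}b^{1-\vartheta}.$$

Since $(1-\vartheta)/(1-2\vartheta)=r/2$, Young's inequality gives $Cw^{2\vartheta}b^{1-\vartheta}\le cw+C'b^{r/2}$. Integrating (2.2) completes the proof. ∎

Let $(Y_i')$ be an independent copy of $(Y_i)$. Put $\xi_i=(Y_i-Y_i')/\sqrt2$ for $1\le i\le n$, and $\xi_i=0$ otherwise. The sequence $\xi$ has the same law as $-\xi$, and its mixing coefficients are at most twice those of $X$. For every interval $I\subset Z$,

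$$E\Big(\sum_{i\in I}\xi_i\Big)^2\le C|I|v.\tag{2.3}$$

Define the normalized block sums and their average truncated variance by

$$Z_j(t)=(2^jv)^{-1/2}\sum_{t<i\le t+2^j}\xi_i,\qquad V_j(L)=n^{-1}\sum_{t\in Z}EH_L(Z_j(t)).$$

The next lemma is the main step. It says that $V_j$ can hardly decrease as $j$ grows.

LEMMA 2.2. *Fix $1<\gamma<1/\kappa$. There are constants $C$ and $J_0$, independent of $n$, such that*

$$V_J(J^\varepsilon)\ge V_{J'}(J^\varepsilon)-CJ^{-\varepsilon}$$

*for all integers $J,J'$ with $J\ge J_0$, $J/\gamma\le J'<J$ and $2^J\le n$.*

PROOF. Put

$$L=J^\varepsilon,\qquad g=[4\log_2J]+1,\qquad q=[2^{\kappa J}].$$

Then $2^{-g/2}\le J^{-2}$ and $L^{-r}\le J^{-2}$. For large $J$ we also have $q\le2^{J'-g-1}$. Let $\alpha_*=2\hat\alpha(2^J,q,2^J)$ and $\beta_*=2\hat\beta(2^J,q,2^J)$. These numbers bound the coefficients between any two blocks of $\xi$ that lie in a common interval of length $2^J$ and are separated by at least $q$ indices. Sums over $j$ below run over $J'\le j<J$.

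Let $\mathcal T\supset[-n,2n]$ be an interval of integers whose length is a power of two not exceeding $8n$. Let $\tau$ be uniform on $\mathcal T$ and independent of $\xi$. Since $Z_{j+1}(t-2^j)=(Z_j(t-2^j)+Z_j(t))/\sqrt2$,

$$V_J(L)-V_{J'}(L)=\frac{|\mathcal T|}{n}E\Theta_0(\tau),\qquad\Theta_0(t)=\sum_j\Psi_L(Z_j(t-2^j),Z_j(t)).$$

Remove the $2^{j-g}$ terms nearest to $t$ from each of $Z_j(t-2^j)$ and $Z_j(t)$. Call the results $y_j$ and $z_j$, and put $\Theta(t)=\sum_j\Psi_L(y_j,z_j)$. By (2.3),

$$E|\Theta(t)-\Theta_0(t)|\le CJL2^{-g/2}\le CL/J.\tag{2.4}$$

It therefore suffices to prove that

$$E\Theta(\tau)\ge-CJ^{-\varepsilon}.\tag{2.5}$$

For fixed $t$, the variable $\Theta(t)$ is a function of the two vectors

$$(\xi_i:t-2^{J-1}<i\le t-q),\qquad(\xi_i:t+q<i\le t+2^{J-1}).$$

Let $Q$ be the product of their laws. By symmetry and (2.3),

$$Eu(y_j)=Eu(z_j)=0,\qquad E|u(y_j)|+E|u(z_j)|\le C/L.\tag{2.6}$$

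*Case (b).* The function $H-H(z_0)$ has compact support and a Lipschitz derivative, so its Fourier transform is integrable. Fourier inversion and the covariance inequality give

$$|E\Psi_L(y_j,z_j)-E_Q\Psi_L(y_j,z_j)|\le CL^2\alpha_*.$$

By Lemma 2.1 and (2.6), $E_Q\Psi_L(y_j,z_j)\ge-CL^{2-r}$. Hence $E\Theta(t)\ge-CL^2(J\alpha_*+J^{-1})$. Since $\alpha_*\le CJ^{-1-4\varepsilon}$, (2.5) follows.

*Case (a).* Put $A=L^2J^{1/2}g^2$. Suppose $S$ is a sum of at most $2g$ martingales starting from zero, with at most $J$ increments in all, each bounded by $2L^2$. By Azuma's inequality, each martingale exceeds $A/(4g)$ in absolute value with probability at most $2e^{-g^2/128}$. Since $|S|\le2JL^2$,

$$E\big(|S|\,I\{|S|>A/2\}\big)\le CL^2/J.\tag{2.7}$$

*Step 1: the product law.* Fix $t$. Let $\mathcal G_j$ be generated by the $\xi_i$ with $t-2^j<i\le t-q$ or $t+q<i\le t+2^j$. The variable $\Psi_L(y_j,z_j)$ is $\mathcal G_j$-measurable. Put

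$$e_j=E_Q(\Psi_L(y_j,z_j)\mid\mathcal G_{j-g-1}).$$

Under $Q$ we have $e_j=\iint\Psi_L\,d\mu\,d\mu'$, where $\mu$ and $\mu'$ are the conditional laws of $y_j$ and $z_j$ given the conditioning variables on their own side of $t$. These two random measures are independent.

Let $\Delta$ be the total variation distance between $\mu$ and the law of $y_j$. The terms of $y_j$ are separated from the conditioning variables by $2^{j-g-1}\ge q$ indices, so $E\Delta\le\beta_*$. By (2.6), $|\mu(u)|\le2\Delta$ and $\mu(|u|)\le C/L+\Delta$. As $\Delta\le1$,

$$E|\mu(u)|\le2\beta_*,\qquad E\,\mu(|u|)^{r/2}\le C(L^{-r/2}+\beta_*).$$

The same bounds hold for $\mu'$. Lemma 2.1 and independence now give

$$E_Qe_j^-\le CL^2(\beta_*^2+L^{-r}).$$

The sum $S=\sum_j(\Psi_L(y_j,z_j)-e_j)$ splits into $g+1$ martingales according to the residue of $j$ modulo $g+1$. It has mean zero and satisfies (2.7) under $Q$. Since $\min(\Theta(t),A)\ge\min(S,A)-\sum_je_j^-$,

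$$E_Q\min(\Theta(t),A)\ge-CL^2(J^{-1}+J\beta_*^2).\tag{2.8}$$

*Step 2: the true law.* We show, without using mixing, that $\Theta(\tau)$ is rarely below $-A$. Put $F_j(t)=H_L(Z_j(t))$ and

$$D_j(t)=F_j(t-2^{j-1})-\tfrac12F_j(t-2^j)-\tfrac12F_j(t).$$

Telescoping gives

$$\Theta_0(t)=F_J(t-2^{J-1})-F_{J'}(t-2^{J'-1})+\sum_jD_j(t)\ge-L^2+\sum_jD_j(t).\tag{2.9}$$

Cut $\mathcal T$ into consecutive cells of length $\min(2^k,|\mathcal T|)$. Let $\mathcal D_k$ be generated by $\xi$ and the cell containing $\tau$. These $\sigma$-fields decrease in $k$.

A shift by $2^{j-1}$ changes the sum of $F_j$ over an interval by at most $2^{j-1}L^2$. The sum of $D_j$ over all of $\mathcal T$ is zero. Therefore

$$|E(D_j(\tau)\mid\mathcal D_{j+g})|\le L^22^{-g}.$$

By (2.3), $E|D_j(t)-D_j(t')|\le CL2^{-g/2}$ whenever $|t-t'|\le2^{j-g}$. Therefore

$$E|D_j(\tau)-E(D_j(\tau)\mid\mathcal D_{j-g})|\le CL2^{-g/2}.$$

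Now let

$$S'=\sum_j\{E(D_j(\tau)\mid\mathcal D_{j-g})-E(D_j(\tau)\mid\mathcal D_{j+g})\}.$$

Within each residue class modulo $2g$, the summands are martingale differences when read in decreasing order of $j$. Thus $S'$ satisfies (2.7). The two preceding bounds, with (2.4) and (2.9), give

$$\Theta(\tau)\ge S'-L^2-R,\qquad R\ge0,\quad ER\le CL^2/J.$$

Since $A\ge2L^2$, we obtain

$$E(\Theta(\tau)+A)^-\le CL^2/J.\tag{2.10}$$

*Step 3: comparison.* Let $\chi(s)=\max(-A,\min(s,A))$, so that

$$\min(s,A)\le\chi(s)\le s+(s+A)^-.$$

For each $t$, absolute regularity gives $E\chi(\Theta(t))\ge E_Q\chi(\Theta(t))-2A\beta_*$. Averaging over $t$ and using (2.8) and (2.10),

$$E\Theta(\tau)\ge-CL^2(J^{1/2}g^2\beta_*+J\beta_*^2+J^{-1}).$$

As $L^2=J^{2\varepsilon}$ and $\beta_*\le CJ^{-1/2-4\varepsilon}$, this proves (2.5). ∎

LEMMA 2.3. *There are integers $j_1=j_1(n)$ such that, with $p=2^{j_1}$ and $L=j_1^\varepsilon$,*

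$$L^2p/n\to0,\qquad n/p=O((\log n)^{3\varepsilon}),\qquad\liminf_nV_{j_1}(L)\ge\sigma^2.$$

PROOF. Let $\ell=\log_2(1/v)$, $\ell_n=\log_2n$ and $\omega=\min\{(nv)^{1/4},\ell^\varepsilon\}$, so that $\omega\to\infty$. Put

$$j_0=[\log_2(\omega\ell^{-2\varepsilon}/v)],\qquad j_1=[\log_2(n\omega^{-1}\ell_n^{-2\varepsilon})].$$

Then $j_0\sim\ell$ and $j_1\sim\ell_n$, which gives the first two assertions. For large $n$ we have $\ell_n/\ell\le1+\log_2(nv)$, hence $\omega^2(\ell_n/\ell)^{2\varepsilon}\le nv$ and $j_0\le j_1$.

Write $\lambda=2^{j_0}v$ and $L_0=j_0^\varepsilon$. Then $\lambda\to0$ and $\lambda L_0^2\to\infty$. Since $H_{L_0}(0)=0$ and $H_{L_0}'$ has a bounded Lipschitz constant, induction on the number of terms gives

$$\Big|H_{L_0}\Big(\sum s_i\Big)-\sum H_{L_0}(s_i)\Big|\le C\sum_{i<k}|s_is_k|.$$

Apply this to the terms $s_i=\lambda^{-1/2}\xi_i$ of $Z_{j_0}(t)$. By (2.1), the right side has expectation at most $C\lambda$. Also $|s_i|=o(L_0)$ uniformly, so $H_{L_0}(s_i)\ge(1-o(1))s_i^2$. Each index occurs in $2^{j_0}$ blocks, and at most $2n$ blocks meet $\{1,\dots,n\}$. Hence

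$$V_{j_0}(L_0)\ge(1-o(1))(nv)^{-1}\sum_i\mathrm{var}\,Y_i-C\lambda=\sigma^2-o(1).$$

Pass from $j_0$ to $j_1$ by steps $J'\mapsto J=\min([\gamma J'],j_1)$. By Lemma 2.2 and the monotonicity of $H_L$ in $L$, a step lowers $V_j(j^\varepsilon)$ by at most $C(J')^{-\varepsilon}$. The successive values of $J'$ grow geometrically, so the total loss is $O(j_0^{-\varepsilon})=o(1)$. ∎

THEOREM 2.1. *Suppose Assumptions 1–4 hold.*

(i) *The sequence $T_n$ is tight. Each of its limit laws is infinitely divisible, with a Gaussian component of variance at least $\sigma^2$. In particular, $\liminf\mathrm{var}\,T_n\ge\sigma^2$.*

(ii) *If $\limsup\mathrm{var}\,T_n\le\sigma^2$, then $T_n$ converges in law to $N(0,\sigma^2)$.*

PROOF OF THEOREM 2.1(i). Assumption 3(ii) gives $\sup ET_n^2<\infty$, hence tightness. Take $j_1,p,L$ from Lemma 2.3. Grouping the positions $t$ by their residues modulo $p$, we find $t_0$ such that

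$$(p/n)\sum_kEH_L(Z_{j_1}(t_0+kp))\ge V_{j_1}(L).\tag{2.11}$$

The nonempty sets $(t_0+kp,t_0+(k+1)p]\cap\{1,\dots,n\}$ partition the sample into $m_n\le3n/p$ blocks. Delete the last $q=[n^\kappa]$ indices of each block, or the whole block if it is shorter, and call the remaining intervals $I_k$. Let

$$U_k=(nv)^{-1/2}\sum_{i\in I_k}(Y_i-EY_i),\qquad\phi_k(s)=Ee^{isU_k}.$$

By Assumption 3(ii),

$$\Big\|T_n-\sum U_k\Big\|_2\le Cm_n(q/n)^{1/2}\to0,\qquad\max_kEU_k^2\le Cp/n\to0.$$

Since $\hat\alpha\le\hat\beta$, we have $m_n\hat\alpha(n,q,n)\to0$ in both cases of Assumption 4. Repeated use of the covariance inequality yields

$$Ee^{isT_n}-\prod_k\phi_k(s)\to0.\tag{2.12}$$

Every limit law of $T_n$ is thus a limit of row sums of an independent null array. By Khintchine's theorem it is infinitely divisible.

Fix $s\ne0$. Put $a_n=|s|(2p/n)^{1/2}$ and $\tilde Z_k=(pv)^{-1/2}\sum_{i\in I_k}\xi_i$. Then $|\phi_k(s)|^2=E\cos(a_n\tilde Z_k)$. For all real $z$,

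$$1-\cos(a_nz)\ge\tfrac12a_n^2H_L(z)-a_n^3Lz^2.$$

Indeed, this follows from Taylor's formula if $z^2\le L/a_n$, and the right side is negative otherwise. By (2.3), $E\tilde Z_k^2\le C$ and

$$E|H_L(\tilde Z_k)-H_L(Z_{j_1}(t_0+kp))|\le CL(q/p)^{1/2}\to0.$$

Moreover $m_na_n^2=O(1)$ and $a_nL\to0$. From (2.11) and Lemma 2.3,

$$\sum_k(1-|\phi_k(s)|^2)\ge s^2\sigma^2-o(1).$$

By (2.12), the characteristic function $\phi$ of any limit law satisfies $|\phi(s)|\le e^{-\sigma^2s^2/2}$ for all $s$. In the Lévy–Khintchine representation, the Gaussian variance equals $\lim_{s\to\infty}(-2s^{-2}\log|\phi(s)|)$, so it is at least $\sigma^2$. Fatou's lemma gives the bound on $\liminf\mathrm{var}\,T_n$.

PROOF OF THEOREM 2.1(ii). Every limit law has mean zero, because $ET_n^2$ is bounded, and variance at most $\sigma^2$, by Fatou's lemma. By (i) it has $N(0,\sigma^2)$ as a convolution factor. The other factor must be the point mass at zero. ∎

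The variance conditions can be checked from pairs of observations alone. Write $\alpha_k=\hat\alpha(1,k-1,1)$.

COROLLARY 2.1. *Under Assumptions 1, 2, 3(i) and 4, $T_n$ converges in law to $N(0,\sigma^2)$ if*

$$\Gamma_n=\sum_{k=1}^n\min(b_n^dM_k,\ b_n^{-d}\alpha_k)\to0.$$

*This holds if $\sum M_k<\infty$ or if $\alpha_k=o(k^{-2})$. In particular, the convergence holds under Assumptions 1, 2 and 3(i) for every ARLT process with $\nu>\max(2,\theta)$.*

PROOF. We have $|\mathrm{cov}(Y_i,Y_{i+k})|\le C\min(v^2M_k,\alpha_k)$. So for every interval $I$,

$$\Big|\mathrm{var}\sum_{i\in I}Y_i-\sum_{i\in I}\mathrm{var}\,Y_i\Big|\le C|I|v\Gamma_n.$$

With (2.1), this gives Assumption 3(ii) and $\mathrm{var}\,T_n\to\sigma^2$.

If $\sum M_k<\infty$, then $\Gamma_n=O(v)$. If $\alpha_k=o(k^{-2})$, splitting the sum at $k=\eta/v$ gives $\Gamma_n\le C\eta+o(1)$ for every $\eta>0$. Finally, (1.2) gives $\alpha_k=O(k^{-\nu})$, and it gives Assumption 4(a) for any $\kappa\in(\theta/\nu,1)$. ∎

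*Remark 2.1.* Suppose also that $f$ is Lipschitz, $\int\|z\||K(z)|dz<\infty$ and $\sum_{j\le n}b_j=O(nb_n)$. The bias is then $O(b_n)$, so $E\hat f_n(x)$ may be replaced by $f(x)$ when $nb_n^{d+2}\to0$. The proofs also apply to the nonrecursive estimator, with every $b_j$ replaced by $b_n$ and $\hat\theta_d=1$.

*Example 2.1.* Let $X_t=A_tX_{t-1}+(1-A_t^2)^{1/2}e_t$. Here the $e_t$ are independent standard normal variables, and $A_t$ is a stationary sequence, independent of them, with $|A_t|\le c_*<1$. Given $(A_t)$, the process is a Gaussian Markov chain with standard normal marginals and correlations bounded by $c_*^k$ at lag $k$. Hence $M_k\le Cc_*^k$ and $\beta(n)\le\beta_A(n)+Cc_*^n$, where $\beta_A$ is the coefficient of $(A_t)$. Corollary 2.1 applies as soon as $\beta_A(n)=O((\log n)^{-a})$ for some $a>1/2$.

## 3. Sharpness of the dependence conditions

In this section $K\ge0$ is a continuous kernel that vanishes outside the unit ball, with $K(0)>0$. We take $x=0$ and $b_n=n^{-\rho}$ with $0<\rho<1/d$. The processes below are pairwise independent, so they satisfy Assumption 3 and $\mathrm{var}\,T_n\to\sigma^2$.

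The first example hides part of the variance on a rare event, in the spirit of Herrndorf (1983). The second uses a parity constraint of the kind found in Pruss (1998) and Bradley and Pruss (2009). They share the following construction.

Let $W_t$ be independent and uniform on the unit ball, and fix a vector $e$ of length 3. For signs $\eta_t=\pm1$ to be specified, put

$$X_t=W_t+(1-\eta_t)e/2.$$

Joint densities of all orders then exist. Choose $0<c_0\le1$ with $K(z)\ge K(0)/2$ for $\|z\|\le c_0$. Take integers $n_s$ with $n_1$ large and $n_{s+1}\ge n_s^2$. The shells

$$B_s=\{z:c_0b_{n_s}/2<\|z\|\le c_0b_{n_s}\}$$

are disjoint. Call the time $t$ *$s$-marked* if $W_t\in B_s$. Let $\pi_s=P(W_0\in B_s)$, and let $N_s$ be an odd integer within 1 of $n_s\pi_s/30$.

For each $s$, break each bond $(t,t+1)$ independently with probability $1/n_s$. This cuts $Z$ into *$s$-stretches*. Let $\mathcal E$ be generated by the $W_t$ and all the breaks. In each $s$-stretch, assign to the $s$-marked times, in order, the successive terms of a fresh copy of a stationary sequence $\zeta^{(s)}$ of pairwise independent fair signs. Unmarked times receive independent fair signs. The process $X_t$ is strictly stationary and pairwise independent, and $f$ is constant and positive near zero.

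Let $\beta_s(h)$ and $\alpha_s(h)$ be the suprema of the coefficients between two disjoint blocks of $\zeta^{(s)}$ of total length at most $h$.

LEMMA 3.1. *If $\Lambda_s$ is binomial with parameters $k+m$ and $\pi_s$, then*

$$\hat\beta(k,l,m)\le\sum_se^{-l/n_s}E\beta_s(\Lambda_s).$$

*The same inequality holds with $\alpha$ in place of $\beta$.*

PROOF. Since each $\zeta^{(s)}$ is stationary, the conditional law given $\mathcal E$ of a block of $X$ depends only on the $W_t$ and the breaks inside that block. For two disjoint blocks these conditional laws are independent. The product of the unconditional laws is therefore the mean of the product of the conditional laws. Thus each coefficient is at most the mean of the conditional coefficient.

Given $\mathcal E$, the sign sequences of different stretches are independent, and only a stretch meeting both blocks contributes. For each $s$ there is at most one such stretch. It exists with probability at most $e^{-l/n_s}$, independently of the marks. Subadditivity gives the result. ∎

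We can write

$$T_n=T_n^0+\sum_{t=1}^nw_t\eta_t,\qquad T_n^0=\sum_{t=1}^n(w_t-Ew_t),\tag{3.1}$$

where $w_t=\tfrac12(nv)^{-1/2}(b_n/b_t)^dK(-W_t/b_t)\ge0$.

For $n=n_s$, let $\Omega_s$ be the event that $(n/2,n]$ lies in one $s$-stretch and contains at least $10N_s$ $s$-marked times. The expected number of such times is asymptotic to $15N_s$, so $P(\Omega_s)\to e^{-1/2}$. Since $nv$ is of exact order $N_s$,

$$w_t\ge cN_s^{-1/2}\quad\text{for every }s\text{-marked }t\in(n/2,n].\tag{3.2}$$

THEOREM 3.1. *For $K$ and $b_n$ as above, each of the following properties is satisfied by a strictly stationary, pairwise independent process for which Assumptions 1–3 hold and $\mathrm{var}\,T_n\to\sigma^2>0$, but $T_n$ does not converge in law to $N(0,\sigma^2)$:*

(i) *$\beta(n)=O((\log n)^{-1/2})$ and $\alpha(n)=O((\log n)^{-1})$;*

(ii) *the ARLT condition holds for all exponents $0<\nu\le\theta$.*

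PROOF OF THEOREM 3.1(i). Write $N=N_s$, $\delta=1/(8\log N)$ and $\varrho(k)=(1-1/N)^k/(k+1)$. Then

$$\sum_{k\ge1}k\varrho(k)^2\le\sum_{k\ge1}\varrho(k)\le\log N.$$

Draw $U$ uniformly from $[0,1-1/N]$. Given $U$, let $\zeta'$ be the stationary symmetric Markov chain on $\{-1,1\}$ with correlations $U^k$. Its unconditional correlations are $EU^k=\varrho(k)$.

Let $G$ be a centered stationary Gaussian sequence with unit variance and correlations $-\sin(\pi\delta\varrho(k)/2)$ at lags $k\ge1$. The absolute off-diagonal row sums of its covariance matrices are at most $\pi/8$. So $G$ exists, and these matrices have their eigenvalues in $[1/2,3/2]$. By Sheppard's formula, $\zeta_i''=\mathrm{sign}\,G_i$ has correlations $-\delta\varrho(k)$.

Let $\zeta^{(s)}$ be the whole sequence $\zeta'$ with probability $\delta/(1+\delta)$, and $\zeta''$ otherwise. Its terms are uncorrelated fair signs, hence pairwise independent.

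Let $\Sigma_{12}$ be the cross-covariance matrix of two disjoint blocks of $G$. Numbering each block from the end nearer to the other, its $(i,j)$ entry is at most $\pi\delta/(2(i+j))$ in absolute value. Hilbert's inequality bounds its operator norm by $C\delta$. For Gaussian vectors, the maximal correlation equals the largest canonical correlation (Kolmogorov and Rozanov (1960)). The strong mixing coefficient of the blocks is therefore at most $C\delta$.

The relative entropy of their joint law with respect to the product law is $\frac12\sum(\lambda_i-1-\log\lambda_i)$. Here the $\lambda_i\ge1/3$ are the eigenvalues of the joint covariance matrix relative to the block diagonal one. This entropy is at most

$$C\sum(\lambda_i-1)^2\le C\|\Sigma_{12}\|_{HS}^2\le C\delta^2\sum_kk\varrho(k)^2\le C\delta.$$

By Pinsker's inequality, the absolute regularity coefficient is at most $C\delta^{1/2}$. Passing to the mixture changes either coefficient by at most $3\delta$. Thus, for all $h$,

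$$\alpha_s(h)\le C(\log n_s)^{-1},\qquad\beta_s(h)\le C(\log n_s)^{-1/2}.$$

Insert these bounds in Lemma 3.1. The terms with $n_s<l^{1/2}$ contribute $O(l^{1/2}e^{-\sqrt l})$. The others are bounded by a geometric series, since $\log n_{s+1}\ge2\log n_s$. This gives the stated rates.

Now take $n=n_s$. Let $P_s^*$ be the law obtained by using $\zeta''$ in every $s$-stretch. At most two $s$-stretches meet $[1,n]$ on average, so the laws of $T_n$ under $P$ and $P_s^*$ differ by at most $2\delta$ in total variation.

Under $P_s^*$ and given $\mathcal E$, the signs are still fair. Their only nonzero correlations are the negative ones between $s$-marked times in the same $s$-stretch. By (3.1) and (3.2), for large $s$,

$$E_s^*T_n^2\le ET_n^2-cP(\Omega_s)\frac{\delta}{N}\sum_{k=1}^{N-1}(N-k)\varrho(k)\le ET_n^2-c',$$

where $c'>0$ does not depend on $s$. If $T_n$ converged in law to $N(0,\sigma^2)$, so would $T_{n_s}$ under $P_s^*$. This contradicts Fatou's lemma.

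PROOF OF THEOREM 3.1(ii). Write $N=N_s$. Divide $Z$ into blocks of length $N$, and the blocks into groups of five. Different groups are independent. Within a group, take independent fair signs conditioned on the product of the five block majorities being $+1$. A uniform random shift modulo $5N$ gives a stationary sequence $\zeta^{(s)}$.

Given the shift, the signs in any four blocks are independent and fair. Hence $\zeta^{(s)}$ is pairwise independent, and $\beta_s(h)=0$ for $h\le N$. With $h=k+m$,

$$E\beta_s(\Lambda_s)\le P(\Lambda_s\ge N_s)\le\min\{1,(Ch/n_s)^{N_s}\}\le C_\nu(h/n_s)^\nu$$

for every $\nu>0$, because $N_s\ge\nu$ for all but finitely many $s$. Lemma 3.1 and the rapid growth of $n_s$ give

$$\hat\beta(k,l,m)\le C_\nu(h/l)^\nu\sum_s(l/n_s)^\nu e^{-l/n_s}\le C_\nu'(k+m)^\nu l^{-\nu}.$$

This implies (1.2) for every $\theta\ge\nu$.

Condition now on $\mathcal E$ and all the shifts. Sort the marked times into five classes according to the position of their block in its group, and put the unmarked times in a sixth class. Within each class the signs are independent and fair. The $w_t$ are independent, with $w_t\le C(nv)^{-1/2}$ and $\sum Ew_t^2\le C$. The inequalities of Minkowski, Khintchine and Rosenthal therefore give $\sup_nET_n^6<\infty$. Convergence to $N(0,\sigma^2)$ would force $ET_n^5\to0$.

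With respect to independent fair signs, a group has density one plus the product of its five majorities. So the conditional mean of a nonempty product of at most five distinct signs vanishes unless there is exactly one sign from each block of a single group. In that case it equals $\mu_N^5$, where

$$\mu_N=N^{-1}E|\epsilon_1+\dots+\epsilon_N|\ge(3N)^{-1/2}$$

and the $\epsilon_i$ are independent fair signs.

Expand the fifth power of (3.1). We get the value for independent signs plus a sum of nonnegative terms. The value for independent signs tends to zero, since $T_n$ is then a sum of independent centered variables that are uniformly $o(1)$ and have bounded total variance. For $n=n_s$, on $\Omega_s$ the interval $(n/2,n]$ contains a complete group. By (3.2), this group contributes at least

$$120\,\mu_N^5(cN^{1/2})^5\ge c'>0.$$

Hence $\liminf_sET_{n_s}^5>0$, and $T_n$ does not converge in law to $N(0,\sigma^2)$. ∎

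*Remark 3.1.* Theorems 2.1 and 3.1 determine the admissible powers of $\log n$ exactly. They also show that, for $\nu>2$, Assumptions 1, 2 and 3(i) together with the ARLT condition guarantee asymptotic normality if and only if $\nu>\theta$. Finer borderline rates, such as $\beta(n)=o((\log n)^{-1/2})$, are not settled here.

## REFERENCES

Bosq, D., Merlevède, F. and Peligrad, M. (1999). Asymptotic normality for density kernel estimators in discrete and continuous time, *J. Multivariate Anal.*, **68**, 78–95.

Bradley, R. C. (1983). Asymptotic normality of some kernel-type estimators of probability density, *Statist. Probab. Lett.*, **1**, 295–300.

Bradley, R. C. (1989). A stationary, pairwise independent, absolutely regular sequence for which the central limit theorem fails, *Probab. Theory Related Fields*, **81**, 1–10.

Bradley, R. C. (2007). *Introduction to Strong Mixing Conditions*, Vol. 1, Kendrick Press, Heber City.

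Bradley, R. C. and Pruss, A. R. (2009). A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem, *Stochastic Process. Appl.*, **119**, 3300–3318.

Castellana, J. V. and Leadbetter, M. R. (1986). On smoothed probability density estimation for stationary processes, *Stochastic Process. Appl.*, **21**, 179–193.

Dedecker, J. and Merlevède, F. (2002). Necessary and sufficient conditions for the conditional central limit theorem, *Ann. Probab.*, **30**, 1044–1081.

El Machkouri, M. (2011). Asymptotic normality of the Parzen–Rosenblatt density estimator for strongly mixing random fields, *Stat. Inference Stoch. Process.*, **14**, 73–84.

El Machkouri, M. and Reding, L. (2021). On a class of recursive estimators for spatially dependent observations, *Electron. J. Statist.*, **15**, 4580–4624.

Herrndorf, N. (1983). Stationary strongly mixing sequences not satisfying the central limit theorem, *Ann. Probab.*, **11**, 809–813.

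Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables, *Theory Probab. Appl.*, **20**, 135–141.

Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes, *Theory Probab. Appl.*, **5**, 204–208.

Liebscher, E. (1999). Asymptotic normality of nonparametric estimators under $\alpha$-mixing condition, *Statist. Probab. Lett.*, **43**, 243–250.

Longla, M., Peligrad, M. and Sang, H. (2015). On kernel estimators of density for reversible Markov chains, arXiv:1503.05987.

Masry, E. (1986). Recursive probability density estimation for weakly dependent stationary processes, *IEEE Trans. Inform. Theory*, **32**, 254–267.

Pruss, A. R. (1998). A bounded $N$-tuplewise independent and identically distributed counterexample to the CLT, *Probab. Theory Related Fields*, **111**, 323–332.

Tran, L. T. (1990). Recursive kernel density estimators under a weak dependence condition, *Ann. Inst. Statist. Math.*, **42**, 305–329.

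Wolverton, C. T. and Wagner, T. J. (1969). Asymptotically optimal discriminant functions for pattern classification, *IEEE Trans. Inform. Theory*, **15**, 258–265.

Yamato, H. (1971). Sequential estimation of a continuous probability density function and mode, *Bull. Math. Statist.*, **14**, 1–12.

Zhao, Y. and Lin, Z. (2013). Limit theorems for kernel density estimators under dependent samples, arXiv:1305.5882.
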